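# The very non-smooth maximum principle without points of approximate continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sussmann's maximum principle for integrally continuous vector fields asserts Hamiltonian maximization only at points of approximate continuity, and there may be no such points. We ask whether maximization nevertheless holds almost everywhere. Suppose that the vector field and Lagrangian of a control value $u$ are integrably bounded, and integrally continuous on the arcs of speed at most $k_u$, where $k_u$ bounds the field. Under hypotheses of Sussmann's type on the other data, which include state and endpoint constraints, we prove the maximization inequality for $u$ at almost every time at which the reference speed is strictly less than $k_u$. The proof rests on a differentiation theorem that characterizes integral continuity at a strictly slow arc by a pointwise condition. In a three-dimensional example with a non-Euclidean norm, the reference speed equals $k_u$ and maximization fails at every time.

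## I. INTRODUCTION

In [1], and at greater length in [3], Sussmann gave a maximum principle with state constraints for vector fields that may be discontinuous in the state. The fields need only be "co-IBIC," a notion studied in [2]: they have an integrable bound $k$, and their integrals along arcs of speed at most $k$ depend continuously on the arc. Related continuity properties occur for Bressan's directionally continuous selections [4], for bounded measurable fields translated by a Brownian path [5, Lemma 3.4], and for weak limits of Carathéodory equations [6]. Other principles with reduced regularity, such as [7] and [8], retain continuity in the state.

The maximization inequality of [1, Theorem 5.1] is asserted only at *points of approximate continuity* (PACs). These are abundant for Carathéodory fields, by the Scorza-Dragoni theorem, and the selections in [2] are constructed so as to have one at a prescribed place. A general co-IBIC field may have none, and then the inequality says nothing about that field.

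This note asks whether integral continuity by itself forces maximization almost everywhere. The answer depends on a comparison of speeds. If the field and Lagrangian of $u$ are integrably bounded and integrally continuous for $k_u$, the inequality holds almost everywhere on $\{t:|\dot\xi_*(t)|<k_u(t)\}$. It can fail everywhere when $|\dot\xi_*|\equiv k_u$, although $\xi_*$ is then still one of the arcs at which continuity is assumed. To our knowledge, neither statement has appeared before.

In §II and §III we fix notation and recall what we need from [1]. In §IV we prove the differentiation theorem, which takes the place of the Scorza-Dragoni theorem. The maximum principle is proved in §V, and the counterexamples are in §VI.

*Remark 1.1:* The differentiation theorem begins with a Vitali covering argument of the kind used to differentiate Henstock integrals. This compares short arcs with the *same* endpoints. The main step is to compare arcs with *different* endpoints, which we do by sweeping a thin strip with two families of parallel arcs. In §V, the needle variations and the regularization in the state follow the approach of [2], [3]. The use of fixed points for multiplier rules with weak differentiability follows Halkin [9], and treating the multiplier as a player is borrowed from equilibrium theory [10]. ■

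## II. NOTATIONAL PRELIMINARIES AND BACKGROUND

Throughout, $X$ is a finite-dimensional normed real space with dual $X^\dagger$. The polar of a cone $C$ is $C^\dagger=\{p:p\cdot c\le0\text{ for all }c\in C\}$. The length of an interval $J$ is $|J|$.

**Tubes and arcs.** A *tube* about a continuous $\xi:[a,b]\to X$ is a set $\{(x,t):a\le t\le b,\ |x-\xi(t)|\le\delta\}$ with $\delta>0$. If $k\ge0$ is integrable, a *$k$-arc* is an absolutely continuous map $\xi$ on a compact interval such that $|\dot\xi|\le k$ a.e. An arc is *in* a set if its graph is. Arcs *converge* if the endpoints of their domains converge and their extensions by constants converge uniformly.

**Integral continuity.** A map $F$ from a tube to a finite-dimensional space is *measurable* if it agrees with a Borel map except for a null set of times. It is *integrably bounded* (IB) if $|F(x,t)|\le\mu(t)$ with $\mu$ integrable. A real $F$ is *integrably lower bounded* (ILB) if $F(x,t)\ge-\mu(t)$. We write
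$$\mathcal I_F(\xi)=\int F(\xi(t),t)\,dt .$$
We call $F$ *integrally continuous* (IC) *for $k$* if $\mathcal I_F$ is continuous on the $k$-arcs in the tube, and *integrally lower semicontinuous* (ILSC) *for $k$* if it is lower semicontinuous there. A measurable vector field $f$ is *co-IBIC* if it is IC for some integrable $k$ with $|f|\le k$.

**Points of approximate continuity.** A point $(\bar x,\bar t)$ is a *PAC* of $F$ if the functions $t\mapsto\sup_{|x-\bar x|\le\beta}|F(x,t)-F(\bar x,\bar t)|$ have measurable majorants whose means over $[\bar t-\rho,\bar t+\rho]$ tend to $0$ as $(\beta,\rho)\to(0,0)$.

## III. GENERALIZED DIFFERENTIALS AND VARIATIONAL GENERATORS

Fix an absolutely continuous $\xi_*:[a,b]\to X$ and put $x_b=\xi_*(b)$. We list the only properties of the objects of [1] that will be used. They follow directly from the definitions there, and may be taken as definitions here.

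**Generators for the dynamics.** A *variational generator* of $(f_0,f)$ along $\xi_*$ is a measurable, integrably bounded map $\Lambda$ with nonempty compact convex values in $X^\dagger\times\mathrm{Lin}(X,X)$ and the following property. For small $\delta>0$ there are functions $\kappa^\delta\ge0$, with $\int_a^b\kappa^\delta\to0$ as $\delta\downarrow0$, such that for a.e. $t$ and all $|y|\le\delta$ some $(L_0,L)\in\Lambda(t)$ satisfies
$$\begin{aligned}|f(\xi_*(t)+y,t)-f(\xi_*(t),t)-Ly|&\le\delta\kappa^\delta(t),\\ f_0(\xi_*(t)+y,t)-f_0(\xi_*(t),t)-L_0y&\le\delta\kappa^\delta(t).\end{aligned}\tag{1}$$

**Generators for a state constraint.** Let $g$ be a real function on a tube about $\xi_*$. Let $K$ be the compact set of times $t$ such that $(\xi_*(t),t)$ is in the closure of $\{g>0\}$. A *robust generator* for $g$ is a map $\Lambda^g$ from $K$ to convex subsets of $X^\dagger$, with compact graph, such that:

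(G) If $t_n\to t$, $r_n\downarrow0$, $z_n\to z$ and $g(\xi_*(t_n)+r_nz_n,t_n)>0$, then $\gamma\cdot z\ge0$ for some $\gamma\in\Lambda^g(t)$.

**Generalized differential quotients (GDQs).** Let $\Lambda^h$ and $\Lambda^\varphi$ be GDQs at $x_b$ of a map $h$ and of the epimap of a function $\varphi$. They are compact sets of linear maps with the following property.

(Q) For each $\alpha>0$ there are a closed ball about $x_b$ and continuous maps $A^h_n,A^\varphi_n$ on it, with values within $\alpha$ of $\Lambda^h,\Lambda^\varphi$, such that whenever $x_n\to x$ in the ball, every cluster point $(A^h,A^\varphi)$ of $(A^h_n(x_n),A^\varphi_n(x_n))$ satisfies
$$h(x)=h(x_b)+A^h(x-x_b),\qquad \varphi(x)\le\varphi(x_b)+A^\varphi(x-x_b).$$

**Cones.** A limiting Boltyanskii approximating cone $C$ to $S$ at $x_b$ contains a dense sequence $(c_j)$ with the following property. For each $N$, some continuous map $\sigma_N$ from a neighborhood of $0$ in $\mathbb R^N_+$ into $S$ satisfies $\sigma_N(s)=x_b+\sum_js_jc_j+o(|s|)$.

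## IV. DISCONTINUOUS VECTOR FIELDS

**Needle points.** Given $(\bar x,\bar t)$ with $a<\bar t<b$, let $Q_r=\{(x,t):|x-\bar x|\le r,\ |t-\bar t|\le r\}$.

*Definition 4.1:* The point $(\bar x,\bar t)$ is a *needle point of $F$ for $k$* if, as $r\downarrow0$,
$$\mathcal I_F(\xi)=(\beta-\alpha)F(\bar x,\bar t)+o(r)$$
uniformly over all $k$-arcs $\xi:[\alpha,\beta]\to X$ in $Q_r$. ■

Every PAC with $a<\bar t<b$ is a needle point for every $k$.

**Theorem 4.2:** *Let $\zeta:[a,b]\to X$ be a $k$-arc, and let $F$ be measurable and IB on a tube about $\zeta$. Regard $\mathcal I_F$ as a function on the $k$-arcs in the tube.*

*(a) If $\mathcal I_F$ is continuous at $\zeta$, then $(\zeta(t),t)$ is a needle point of $F$ for $k$ for almost every $t$ such that $|\dot\zeta(t)|<k(t)$.*

*(b) If $(\zeta(t),t)$ is a needle point of $F$ for $k$ for almost every $t$, then $\mathcal I_F$ is continuous at $\zeta$.*

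Thus, when $|\dot\zeta|<k$ a.e., continuity at $\zeta$ is equivalent to a pointwise condition along $\zeta$.

*Proof:* We may assume that $F$ is real, vanishes outside the tube, and satisfies $|F|\le\mu$ with $\mu$ integrable. Put $\tau(t)=\int_a^tk$. Steps 1–4 prove (a).

*Step 1: Arcs with the same endpoints.* For a compact interval $J$, let $\Delta(J)$ be the supremum of $\mathcal I_F(\xi)-\mathcal I_F(\xi')$ over pairs of $k$-arcs on $J$ that agree with $\zeta$ at both ends. We claim that
$$\Delta([t-r,t+r])=o(r)\quad\text{for a.e. }t.\tag{2}$$
Given finitely many disjoint intervals $J_i$ and such pairs $\xi_i,\xi_i'$, substitute all the $\xi_i$ into $\zeta$, and separately all the $\xi_i'$. This gives two $k$-arcs within $2\max_i\int_{J_i}k$ of $\zeta$. By continuity, for each $\epsilon>0$ we have $\sum_i\Delta(J_i)\le\epsilon$ whenever $\max_i|J_i|$ is small enough.

For $c>0$, the set where $\limsup_{r\downarrow0}\Delta([t-r,t+r])/r>c$ has a Vitali cover by such short intervals $J$ with $\Delta(J)>c|J|/2$. Its outer measure is therefore at most $2\epsilon/c$. This proves (2).

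*Step 2: An approximate potential.* Fix $\bar t\in(a,b)$ such that (2) holds at $\bar t$, the derivative $\dot\zeta(\bar t)$ exists with $|\dot\zeta(\bar t)|<\bar k:=k(\bar t)$, and $\bar t$ is a Lebesgue point of $k$, $\mu$ and $F(\zeta(\cdot),\cdot)$. Put $\bar x=\zeta(\bar t)$ and choose $R$ with
$$R(\bar k-|\dot\zeta(\bar t)|)>2(1+\bar k).$$
Let $t_\pm=\bar t\pm Rr$. For small $r$, every $(x,t)\in Q_{2r}$ satisfies
$$|x-\zeta(t_\pm)|\le|\tau(t)-\tau(t_\pm)|.$$
Indeed, the left side is at most $(2+R|\dot\zeta(\bar t)|)r+o(r)$, and the right side is at least $\bar k(R-2)r-o(r)$.

Hence $(x,t)$ is joined to each of the points $P_\pm=(\zeta(t_\pm),t_\pm)$ by a $k$-arc that is an affine function of $\tau$. Let $\Phi(x,t)$ be the integral of $F$ along the arc from $P_-$. It is bounded, and measurable in $x$. For every $k$-arc $\xi:[\alpha,\beta]\to X$ in $Q_{2r}$,
$$|\Phi(\xi(\beta),\beta)-\Phi(\xi(\alpha),\alpha)-\mathcal I_F(\xi)|\le\Delta_r:=\Delta([t_-,t_+])=o(r).\tag{3}$$
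To see this, prolong both routes from $P_-$ to $(\xi(\beta),\beta)$ by the same arc to $P_+$.

*Step 3: The potential is almost independent of $x$.* We show that
$$\sup\{|\Phi(x,t)-\Phi(x',t)|:(x,t),(x',t)\in Q_r\}=o(r).\tag{4}$$
Fix $0<\epsilon<1/(1+\bar k)$. Write $x'=x+de$, with $|e|=1$ and $0<d\le2r$. Put $t_0=t-\epsilon r$ and
$$s=\tau(t)-\tau(t_0)=\bar k\epsilon r+o(r),\qquad M=\int_{t_0}^t\mu=\mu(\bar t)\epsilon r+o(r).$$
The remainders are uniform for $|t-\bar t|\le r$. Let $\Psi(\sigma)=\Phi(x+\sigma e,t)$.

For $0\le\sigma\le d$ and $0\le\theta\le1$, define
$$\xi_{\sigma,\theta}(t')=x+\big(\sigma+\theta(\tau(t')-\tau(t_0))\big)e,\qquad t_0\le t'\le t .$$
For small $r$ these are $k$-arcs in $Q_{2r}$, and their initial points do not depend on $\theta$. Put $D(\sigma,\theta)=\mathcal I_F(\xi_{\sigma,\theta})-\mathcal I_F(\xi_{\sigma,0})$. By (3),
$$|\Psi(\sigma+\theta s)-\Psi(\sigma)-D(\sigma,\theta)|\le2\Delta_r.\tag{5}$$
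Since $|D|\le2M$, the means of $\Psi$ over $[0,s]$ and $[d,d+s]$ are within $2\Delta_r+2M$ of $\Psi(0)$ and $\Psi(d)$, respectively.

At each time $t'$, the families $\xi_{\sigma,1}$ and $\xi_{\sigma,0}$ sweep two segments of one line, which differ by a shift of length at most $s$. The integrals of $F$ over their common part cancel, so Fubini's theorem gives
$$\Big|\int_0^dD(\sigma,1)\,d\sigma\Big|\le2sM .$$
Integrating (5) in $\sigma$ with $\theta=1$, we obtain
$$\Big|\int_d^{d+s}\Psi-\int_0^s\Psi\Big|\le2d\Delta_r+2sM .$$
Therefore
$$|\Psi(d)-\Psi(0)|\le(4+2d/s)\Delta_r+6M .$$
For fixed $\epsilon$, the ratio $d/s$ stays bounded as $r\downarrow0$. So the supremum in (4) is at most $6\mu(\bar t)\epsilon r+o(r)$. Since $\epsilon$ is arbitrary, (4) follows.

*Step 4: Conclusion of (a).* Let $\xi:[\alpha,\beta]\to X$ be a $k$-arc in $Q_r$. For small $r$, both $\xi$ and $\zeta|_{[\alpha,\beta]}$ are in $Q_{(1+\bar k)r}$. Applying (3) and (4) with this radius gives, uniformly in $\xi$,
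$$\mathcal I_F(\xi)=\mathcal I_F(\zeta|_{[\alpha,\beta]})+o(r)=(\beta-\alpha)F(\bar x,\bar t)+o(r).$$

*Step 5: Proof of (b).* Since $F$ is IB, it suffices to consider $k$-arcs $\xi_n$ on all of $[a,b]$, with $0<r_n=\|\xi_n-\zeta\|_\infty\to0$. Let $G_n(t)=F(\xi_n(t),t)-F(\zeta(t),t)$. Extend $G_n$ and $\mu$ by zero to $\mathbb R$, and let $\bar G_n(t)$, $\bar\mu_n(t)$ be their means over $[t,t+r_n]$.

If $(\zeta(t),t)$ is a needle point and $\dot\zeta(t)$ exists, then $\bar G_n(t)\to0$. Also $|\bar G_n|\le2\bar\mu_n$, and $\bar\mu_n\to\mu$ in $L^1$. Generalized dominated convergence gives $\int G_n=\int\bar G_n\to0$. ■

A reference trajectory need not be a $k$-arc, so we also need a localized form.

**Corollary 4.3:** *Let $\xi_*$ be absolutely continuous, and let $F$ be measurable, IB, and IC for $k$ on a tube about $\xi_*$. Then $(\xi_*(t),t)$ is a needle point of $F$ for $k$ for almost every $t$ such that $|\dot\xi_*(t)|<k(t)$.*

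*Proof:* Almost every such $t$ lies in one of the closed sets
$$E_n=\{t:|\xi_*(t')-\xi_*(t)|\le|\tau(t')-\tau(t)|\text{ whenever }|t'-t|<1/n\}.$$
Write $E_n$ as a finite union of compact sets $E$ of diameter less than $1/n$. On $[\min E,\max E]$, let $\zeta$ equal $\xi_*$ on $E$ and be affine in $\tau$ on each complementary interval. Then $\zeta$ is a $k$-arc, and $\dot\zeta=\dot\xi_*$ a.e. on $E$. If the pieces $E$ are small enough, the given tube contains a tube about $\zeta$. Apply Theorem 4.2(a). ■

**Examples.** The first example shows that PACs may be absent. The second shows that the cancellation allowed in Definition 4.1 is necessary. In both, $X=\mathbb R$, $[a,b]=[0,1]$ and $k\equiv1$.

*Example 4.4:* Let $A\subset\mathbb R$ be a Borel set such that both $A$ and its complement meet every interval in positive measure. Put $F(x,t)=\mathbf 1_A(t-x/2)$. Along a $1$-arc, $t-\xi(t)/2$ has derivative in $[1/2,3/2]$. So approximating $\mathbf 1_A$ in $L^1_{loc}$ by continuous functions approximates $\mathcal I_F$ uniformly on the $1$-arcs in any tube. Thus $F$ is co-IBIC. It has no PAC, because the supremum in the definition of a PAC is identically $1$. ■

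*Example 4.5:* Let $\chi$ be smooth and supported in $(1,2)$, with $0\le\chi\le1$ and $\chi(3/2)=1$. Put
$$F(x,t)=\sum_{n\ge1}\chi(2^nx)\sin(4^nt).$$
Integration by parts shows that the $n$-th term has integral $O(2^{-n})$, uniformly on $1$-arcs. So $F$ is co-IBIC, and $F(0,t)=0$. But along the constant arc $x=3\cdot2^{-n-1}$, the mean of $|F|$ over $[\bar t,\bar t+2^{-n}]$ tends to $2/\pi$ for every $\bar t\in(0,1)$. Hence Theorem 4.2(a) would be false if Definition 4.1 required $\int|F(\xi(t),t)-F(\bar x,\bar t)|\,dt=o(r)$. ■

## V. THE MAXIMUM PRINCIPLE

We study the problem of minimizing
$$\varphi(\xi(b))+\int_a^bf_0(\xi(t),\eta(t),t)\,dt$$
over absolutely continuous $\xi$ and controls $\eta:[a,b]\to U$ in a class $\mathcal U$, subject to
$$\dot\xi=f(\xi,\eta,t)\text{ a.e.},\quad \xi(a)=x_a,\quad g_i(\xi(t),t)\le0\text{ for all }t,\quad h(\xi(b))=0,\quad \xi(b)\in S.$$
Here $i=1,\dots,m$, and $h$ takes values in $\mathbb R^{\tilde m}$. A pair is *admissible* if it satisfies these constraints and its running cost is measurable with integrable negative part.

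We identify $u\in U$ with a constant control. We write $f_\eta(x,t)=f(x,\eta(t),t)$, define $f_{0,\eta}$ likewise, and put $\mathbf f_\eta=(f_{0,\eta},f_\eta)$.

**The technical hypotheses.**

- (H1) $(\xi_*,\eta_*)$ is admissible, has finite cost, and is optimal among the admissible pairs in some tube about $\xi_*$.
- (H2) For each $\eta\in U\cup\{\eta_*\}$ there are an integrable $k_\eta$ and a tube about $\xi_*$ on which $\mathbf f_\eta$ is measurable, $|f_\eta|\le k_\eta$, $f_\eta$ is IC for $k_\eta$, and $f_{0,\eta}$ is ILB. Moreover, $f_{0,\eta_*}$ is ILSC for $k_{\eta_*}$.
- (H3) $\Lambda$ is a variational generator of $\mathbf f_{\eta_*}$ along $\xi_*$.
- (H4) Each $g_i$ has a robust generator $\Lambda^{g_i}$, defined on the corresponding set $K_i$.
- (H5) $\Lambda^h$, $\Lambda^\varphi$ and $C$ are as in §III.
- (H6) For all $u_1,\dots,u_N\in U$, the class $\mathcal U$ contains every control obtained from $\eta_*$ by substituting the $u_j$ on disjoint intervals of sufficiently small total length.

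These follow the hypotheses of [1], except that the semicontinuity of the reference Lagrangian is required for the same $k$ that bounds the reference field.

The Hamiltonian is $H_{\pi_0}(x,u,p,t)=p\cdot f(x,u,t)-\pi_0f_0(x,u,t)$. We call $(u,t)$ a *good pair* if $(\xi_*(t),t)$ is a needle point of $\mathbf f_u$ for $k_u$, and $t$ is a Lebesgue point of $\mathbf f_{\eta_*}(\xi_*(\cdot),\cdot)$.

**Theorem 5.1:** *Assume (H1)–(H6). Then there exist*

1. *$\pi_0\ge0$, $\lambda\in\mathbb R^{\tilde m}$ and $\bar\pi\in X^\dagger$,*
2. *a measurable selection $(L_0,L)$ of $\Lambda$, and $A^h\in\Lambda^h$, $A^\varphi\in\Lambda^\varphi$,*
3. *finite nonnegative Borel measures $\nu_i$ on $K_i$, and Borel maps $\gamma_i$ with $\gamma_i(t)\in\Lambda^{g_i}(t)$ for $\nu_i$-a.e. $t$,*

*such that the following conditions hold, where $\pi$ is the solution of*
$$\pi(t)=\bar\pi-\lambda A^h-\pi_0A^\varphi+\int_t^b(\pi L-\pi_0L_0)\,dt'-\sum_i\int_{[t,b]}\gamma_i\,d\nu_i .\tag{6}$$

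*I. Hamiltonian maximization: for every $u\in U$ such that $f_{0,u}$ is IB and IC for $k_u$ on a tube about $\xi_*$,*
$$H_{\pi_0}(\xi_*(t),u,\pi(t),t)\le H_{\pi_0}(\xi_*(t),\eta_*(t),\pi(t),t)\tag{7}$$
*for almost every $t$ such that $|\dot\xi_*(t)|<k_u(t)$. More generally, (7) holds for every good pair $(u,t)$ such that $t$ is not an atom of any $\nu_i$.*

*II. Transversality: $-\bar\pi\in C^\dagger$.*

*III. Nontriviality: $\pi_0+|\lambda|+|\bar\pi|+\sum_i\nu_i(K_i)=1$.*

*Proof:* There are only countably many atoms. By Corollary 4.3, the first assertion of I therefore follows from the second.

To a good pair associate $(w_0,w)=\mathbf f_u(\xi_*(t),t)-\mathbf f_{\eta_*}(\xi_*(t),t)$. Choose good pairs $(u_j,t_j)$, $j\ge1$, whose triples $(t_j,w_{0j},w_j)$ are dense among all such triples. If there are no good pairs, omit the needles below.

In Steps 1–3 we fix $N$ and put $\alpha=1/N$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $r\downarrow0$, uniformly in all parameters other than $N$.

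*Step 1: Regularized variations.* For small $r>0$, the intervals
$$J_j=[t_j+(j-1)r,\ t_j+jr),\qquad j=1,\dots,N,$$
are disjoint. For $\varepsilon\in[0,1]^N$, let $I_j$ be the initial subinterval of $J_j$ of length $r\varepsilon_j$. Let $\eta^\varepsilon$ equal $u_j$ on $I_j$ and $\eta_*$ elsewhere. By (H6), $\eta^\varepsilon\in\mathcal U$ for small $r$.

Let $\ell$ be an integrable bound for $\Lambda$, and put $R=2+(1+\sum_{j\le N}|w_j|)\exp\int_a^b\ell$. By measurable selection, choose $(L_0,L)(y,t)\in\Lambda(t)$ satisfying (1) with $\delta=Rr$.

Convolve this selection, the fields $f_{u_j}$, and $\mathbf f_{\eta_*}$ in the state variable with a smooth probability density supported in the ball of radius $r^2/n$. A superscript $n$ denotes the result. This is legitimate for $f_{0,\eta_*}$, which is IB near $\xi_*$ by (H1), (H2) and (1). By convexity, $(L_0^n,L^n)(y,t)\in\Lambda(t)$. For $|y|\le(R-1)r$,
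$$\begin{aligned}|f^n_{\eta_*}(\xi_*(t)+y,t)-\dot\xi_*(t)-L^n(y,t)y|&\le r\,e(t),\\ f^n_{0,\eta_*}(\xi_*(t)+y,t)-f_{0,\eta_*}(\xi_*(t),t)-L_0^n(y,t)y&\le r\,e(t),\end{aligned}\tag{8}$$
where $e=R\kappa^{Rr}+r\ell$ has integral $o(1)$.

Let $\xi$ be the trajectory from $x_a$ of the regularized system with control $\eta^\varepsilon$. Put $z=(\xi-\xi_*)/r$, and abbreviate $(L_0^n,L^n)(rz(t),t)$ to $(L_0,L)(t)$.

As long as $|z|\le R-1$, the restriction of $\xi$ to $I_j$ is a $k_{u_j}$-arc in a box of radius $O(r)$ about $(\xi_*(t_j),t_j)$. So are its translates by vectors of length at most $r^2$. The integral of $f^n_{u_j}$ along $\xi$ is an average of the integrals of $f_{u_j}$ along these translates. Since $(u_j,t_j)$ is good, this and (8) give
$$z(t)=\int_a^tLz+\sum_j\frac{|I_j\cap[a,t]|}{r}\,w_j+o(1).\tag{9}$$
Gronwall's inequality yields $|z|\le R-2$ for small $r$, so $\xi$ exists and (9) holds on all of $[a,b]$. The regularized fields have integrable Lipschitz constants. Hence, for fixed $r$ and $n$, both $\xi\in C^0$ and $(L_0,L)\in L^1$ depend continuously on $\varepsilon$.

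For $\varepsilon'\in[0,1]^N$, let $v=v[\varepsilon,\varepsilon']$ solve
$$\dot v=Lv+r^{-1}\sum_j\varepsilon_j'w_j\mathbf 1_{J_j},\qquad v(a)=0 .$$
When $\varepsilon'=\varepsilon$, Gronwall's inequality and (9) give
$$z(t)-v(t)=r^{-1}\sum_j\big(|I_j\cap[a,t]|-\varepsilon_j|J_j\cap[a,t]|\big)w_j+o(1),$$
because the first term on the right is bounded and vanishes outside $\bigcup_jJ_j$. Consequently
$$z(b)=v(b)+o(1),\qquad\int_a^bL_0(z-v)=o(1).\tag{10}$$
Also, for each $t$ there is a $t'$ with
$$|t'-t|\le r,\qquad z(t)=v(t')+o(1).\tag{11}$$
For $t\in J_j$, take $t'$ in the closure of $J_j$ with $\varepsilon_j|J_j\cap[a,t']|=|I_j\cap[a,t]|$. Otherwise take $t'=t$.

*Step 2: A fixed point.* Let $\Gamma=\{(i,t,\gamma):t\in K_i,\ \gamma\in\Lambda^{g_i}(t)\}$. Let $\Gamma_\alpha$ consist of the $(i,t',\gamma)$ such that $t'\in[a,b]$ and $|t'-t|\le\alpha$ for some $t$ with $(i,t,\gamma)\in\Gamma$. Both sets are compact.

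Let $\mathcal M$ be the set of $\mathbf m=(\pi_0,\lambda,\bar\pi,\nu)$ such that $\pi_0\ge0$, $\nu$ is a nonnegative Borel measure on $\Gamma_\alpha$, and
$$\|\mathbf m\|:=\pi_0+|\lambda|+|\bar\pi|+\nu(\Gamma_\alpha)\le1 .$$
It is convex and weak* compact.

Let $Y=[0,1]^{2N}$, with points $\mathbf y=(\varepsilon,s)$. Evaluate the maps $A^h_n,A^\varphi_n$ of (Q) at $\xi(b)$, and call the values $A^h,A^\varphi$. With $v=v[\varepsilon,\varepsilon']$, define
$$\begin{aligned}\mathcal E(\mathbf y,\mathbf y')&=A^\varphi v(b)+\int_a^bL_0v+\sum_j\varepsilon'_jw_{0j},\\ \mathcal B(\mathbf y,\mathbf m,\mathbf y')&=\pi_0\mathcal E(\mathbf y,\mathbf y')+\lambda A^hv(b)+\bar\pi\cdot\Big(\sum_js'_jc_j-v(b)\Big)+\int\gamma\cdot v(t)\,d\nu .\end{aligned}$$
With $v=v[\varepsilon,\varepsilon]$, define
$$\mathcal A(\mathbf y,\mathbf m)=\pi_0\big(\mathcal E(\mathbf y,\mathbf y)+\alpha\big)+\lambda A^hz(b)+\bar\pi\cdot\frac{\sigma_N(rs)-\xi(b)}r+\int(\gamma\cdot v(t)+\alpha)\,d\nu .$$
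These functions are jointly continuous, $\mathcal A$ is linear in $\mathbf m$, and $\mathcal B$ is linear in $\mathbf y'$. By (10), for small $r$,
$$|\mathcal A(\mathbf y,\mathbf m)-\mathcal B(\mathbf y,\mathbf m,\mathbf y)|\le2\alpha.\tag{12}$$

The Kakutani–Fan–Glicksberg theorem [11] says that a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has closed graph and nonempty convex values. Apply it to
$$(\mathbf y,\mathbf m)\mapsto\operatorname{argmin}_Y\mathcal B(\mathbf y,\mathbf m,\cdot)\times\operatorname{argmax}_{\mathcal M}\mathcal A(\mathbf y,\cdot).$$
For each small $r$ and each $n$ we obtain a fixed point $(\mathbf y_n,\mathbf m_n)$. Denote the corresponding curves by $\xi_n,z_n,v_n$.

*Step 3: For all small $r$, some $n$ satisfies $\mathcal A(\mathbf y_n,\mathbf m_n)>0$.* Suppose that this fails for a given small $r$. Then $\mathcal A(\mathbf y_n,\cdot)\le0$ on $\mathcal M$ for all $n$, which means that
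$$\mathcal E(\mathbf y_n,\mathbf y_n)\le-\alpha,\quad A^hz_n(b)=0,\quad\xi_n(b)=\sigma_N(rs_n),\quad\gamma\cdot v_n(t)\le-\alpha\text{ on }\Gamma_\alpha.\tag{13}$$
The $\dot\xi_n$ have a common integrable bound. Along a subsequence, $\mathbf y_n\to(\varepsilon,s)$, $\xi_n\to\xi$ uniformly, and $A^h,A^\varphi$ converge.

The needles divide $[a,b]$ into $2N+1$ possibly degenerate intervals. On each of them, the integral of the regularized field along $\xi_n$ is an average of integrals of the original field along translates of $\xi_n$. These translates obey that field's speed bound and converge to the corresponding piece of $\xi$, uniformly with respect to the translation. By integral continuity, $\xi$ is a trajectory of the original system for $\eta^\varepsilon$. By (13) and (Q), $h(\xi(b))=0$ and $\xi(b)=\sigma_N(rs)\in S$.

Off the needles, we estimate the running cost by the same averaging argument, using the ILSC property and (8). On the needles, we apply the definition of a good pair directly to $\xi$. Together with (Q) and (10), this gives
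$$\frac{\operatorname{cost}(\xi,\eta^\varepsilon)-\operatorname{cost}(\xi_*,\eta_*)}r\le\limsup_n\mathcal E(\mathbf y_n,\mathbf y_n)+o(1)\le-\alpha+o(1)<0 .$$
By (H1), $\xi$ must violate a state constraint at some time $t_r$. On the other hand, (11) and (13) show that $z=(\xi-\xi_*)/r$ satisfies
$$\gamma\cdot z(t')\le-\alpha+o(1)\quad\text{if }(i,t,\gamma)\in\Gamma\text{ and }|t'-t|\le\alpha/2.\tag{14}$$

If this happened for a sequence $r\downarrow0$, we could assume that the violated index $i$ is fixed, $t_r\to t$, and $z(t_r)\to\bar z$. Then (G) would give $\gamma\in\Lambda^{g_i}(t)$ with $\gamma\cdot\bar z\ge0$, contradicting (14).

*Step 4: Approximate multipliers.* For each $N$, choose $r\le N^{-2}$ and $n$ as in Step 3. Since the maximum of $\mathcal A(\mathbf y_n,\cdot)$ is positive, $\|\mathbf m_n\|=1$. By (12), $\mathcal B(\mathbf y_n,\mathbf m_n,\cdot)\ge-2\alpha$ on $Y$. We now mark these objects with a superscript $N$.

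Define $\pi^N$ by (6) with these data, replacing the last sum by
$$G^N(t)=\int_{\{t'\ge t\}}\gamma\,d\nu^N(i,t',\gamma).$$
Multiplying this equation by $\dot v$, integrating, and using Fubini's theorem, we find
$$\mathcal B=\sum_j\varepsilon'_j\Big(\pi_0^Nw_{0j}-\frac1r\int_{J_j}\pi^N\cdot w_j\Big)+\sum_js'_j\,\bar\pi^N\cdot c_j .$$
Taking $\mathbf y'$ to be a coordinate vector gives, for $j\le N$,
$$\frac1r\int_{J_j}\pi^N\cdot w_j-\pi_0^Nw_{0j}\le\frac2N,\qquad\bar\pi^N\cdot c_j\ge-\frac2N.\tag{15}$$

*Step 5: The limit $N\to\infty$.* Pass to a subsequence along which the finite-dimensional data converge, $\nu^N\to\nu$ weak* on $\Gamma_1$, and $(L_0^N,L^N)\to(L_0,L)$ weakly in $L^1$. The limit multiplier has norm $1$, and $\nu$ is carried by $\Gamma$. Also $A^h\in\Lambda^h$ and $A^\varphi\in\Lambda^\varphi$, and $(L_0,L)$ is a selection of $\Lambda$ by convexity.

Let $\nu_i$ be the time marginal of the $i$-th part of $\nu$, and let $\gamma_i(t)$ be the conditional mean of $\gamma$ given $(i,t)$. By convexity, $\gamma_i(t)\in\Lambda^{g_i}(t)$ for $\nu_i$-a.e. $t$. Thus III holds, and II follows from (15).

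By Gronwall's inequality, the functions $\pi^N+G^N$ are uniformly bounded and equicontinuous. We may assume that they converge uniformly. Write the limit as $\pi+G$, where $G$ is defined from $\nu$ as $G^N$ is from $\nu^N$. Put $\hat\nu(t)=\sum_i\nu_i(\{t\})$, and let $c$ bound $|\gamma|$ on $\Gamma$. Using continuous cutoffs near $t$, we get
$$\limsup_N|\pi^N(t^N)-\pi(t)|\le2c\,\hat\nu(t)\quad\text{whenever }t^N\to t.\tag{16}$$
In particular $\pi^N\to\pi$ boundedly and a.e. Since $|L^N|\le\ell$, it follows that $\pi^NL^N\to\pi L$ weakly in $L^1$, which proves (6).

Finally, (15) and (16) give
$$\pi(t_j)\cdot w_j-\pi_0w_{0j}\le2c|w_j|\,\hat\nu(t_j)\quad\text{for all }j.$$
Let $(u,t)$ be good with $\hat\nu(t)=0$. Both $\pi$ and $\hat\nu$ are continuous at $t$. Approximating $(t,w_0,w)$ by the chosen triples yields $\pi(t)\cdot w-\pi_0w_0\le0$, which is (7). ■

**Jump times.** A pair $(u,t)$ with $a<t<b$ is good whenever $(\xi_*(t),t)$ is a PAC of $\mathbf f_u$ and $\mathbf f_{\eta_*}$. So Theorem 5.1 includes the inequality of [1] at interior times that are not atoms. In [1] that inequality is also obtained at jump times, using finitely additive measures. Under the speed condition, countably additive measures suffice at interior jump times too.

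**Corollary 5.2:** *In Theorem 5.1, let $f_{0,u}$ be IB and IC for $k_u$, and suppose that $|\dot\xi_*|<k_u$ a.e. near $\bar t\in(a,b)$. If $(\xi_*(\bar t),\bar t)$ is a PAC of $\mathbf f_u$ and $\mathbf f_{\eta_*}$, then (7) holds at $\bar t$, both with $\pi(\bar t)=\pi(\bar t-)$ and with $\pi(\bar t+)$.*

*Proof:* The time $\bar t$ is a Lebesgue point of $\mathbf f_u(\xi_*(\cdot),\cdot)$ and of $\mathbf f_{\eta_*}(\xi_*(\cdot),\cdot)$. Average (7) over $[\bar t-\rho,\bar t]$ and over $[\bar t,\bar t+\rho]$, and let $\rho\downarrow0$. ■

## VI. SHARPNESS OF THE SPEED CONDITION

*Example 6.1:* Take $X=\mathbb R$, $[a,b]=[0,1]$, $x_a=0$, $U=\{u_*,u\}$, $\varphi=0$, and no state or terminal constraints. Let $\mathbf f_{u_*}=(0,2)$ and $f_u=0$. Let $f_{0,u}$ equal $-1$ on the line $x=2t$ and $0$ elsewhere.

A trajectory has velocity $2$ at almost every time it spends on this line, so every trajectory has cost $0$. Thus $\xi_*(t)=2t$ is optimal. With the classical derivatives, $\pi_0=1$ and $\pi=0$, and (7) fails for all $t$.

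The Lagrangian $f_{0,u}$ is IC for $k_u=1$, so some speed condition is needed. It is ILSC for $k_u=3$, so its integral continuity cannot be weakened to lower semicontinuity in the almost-everywhere assertion of Theorem 5.1. ■

The case $|\dot\xi_*|=k_u$ is more delicate, because integral continuity then determines the values of $f_u$ almost everywhere along $\xi_*$ from its values along nearby arcs.

**Theorem 6.2:** *There is a problem satisfying (H1)–(H6) on a three-dimensional normed space, with $U=\{u_*,u\}$, $f_0=0$, all measurable controls allowed, and no state or terminal constraints, such that:*

1. *$f_{u_*}$ is affine, $\varphi$ is smooth, $|f_u|\le1$, and $f_u$ is IC for $k_u\equiv1$;*
2. *$\eta_*\equiv u_*$ is the unique optimal control, and $|\dot\xi_*|\equiv1$;*
3. *with the classical derivatives of $f_{u_*}$ and $\varphi$ and with $C=X$, inequality (7) fails at every $t$.*

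*Proof:* Let $X=\mathbb R\times\mathbb C$, with points $(p,\zeta)$ and norm $|p|+|\zeta|$. Take $[a,b]=[0,1]$ and $x_a=0$. We use the moving coordinates
$$y=p+t,\qquad\omega=\zeta e^{ip}.$$
For a function $\psi(y,\omega)$ with values in $[0,1]$, to be chosen, put
$$f_{u_*}=(-1,\ i\zeta),\qquad f_u=\Big(0,\ \frac{1+\psi}2\,e^{-ip}\Big).$$
Then $\xi_*(t)=(-t,0)$. Under $u_*$, both $y$ and $\omega$ are constant. Under $u$, we have $\dot y=1$ and $\dot\omega=(1+\psi)/2$.

*Step 1: Sets in which arcs spend little time.* Let $Z=\{0\}\cup\{2^{-j}:j\ge1\}$. For $n\ge0$, define the compact set
$$B_n=\{(y,\omega):2^{-n-1}\le y\le2^{-n},\ \omega\in[y/2,y],\ y-\omega\in Z\}.$$
Every $1$-arc satisfies $|\dot\zeta|\le1-|\dot y-1|\le\dot y$, so $y$ is nondecreasing along it. Since $Z$ is countable, $\dot\omega=\dot y$ at almost every time at which the arc is in $B_n$. At those times,
$$\dot y^2\ge|\dot\zeta|^2=|\dot\omega-i\omega\dot p|^2=\dot y^2+\omega^2\dot p^2 .$$
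As $\omega>0$, this forces $\dot p=0$, that is, $\dot y=1$. Hence a $1$-arc spends time at most $2^{-n-1}$ in $B_n$.

There is an $\epsilon_n\in(0,2^{-n-2}]$ such that every $1$-arc spends time at most $2^{-n}$ in the closed $\epsilon_n$-neighborhood of $B_n$. Otherwise, extend offending arcs by constants to $[0,1]$ and take a uniform limit as the neighborhoods shrink. The time spent in a closed set is upper semicontinuous under uniform convergence. So the limit would spend time at least $2^{-n}$ in every closed neighborhood of $B_n$, hence in $B_n$, a contradiction.

*Step 2: The field.* Put
$$\psi_n=\max\{0,\,1-\operatorname{dist}(\cdot,B_n)/\epsilon_n\},\qquad\psi=\sup_n\psi_n .$$
Then $\psi=1$ on $\bigcup_nB_n$, $\psi=0$ for $y\le0$, and $\psi$ is locally Lipschitz for $y>0$. Replacing $\psi$ by the continuous function $\max_{n\le N}\psi_n$ changes the integral of $f_u$ along any $1$-arc by at most $\sum_{n>N}2^{-n}$. So $f_u$ is IC for $k_u\equiv1$.

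*Step 3: The trajectories.* Along any trajectory from $0$, $\omega$ is real, $0\le y/2\le\omega\le y\le1$, and $q=y-\omega$ is nondecreasing. We claim that $q\equiv0$.

If not, choose $c\in Z$ with $0<c<q(1)$, and a time $t_1$ with $q(t_1)=c$. For $t\ge t_1$ we have $y\ge2c$, so $(y,y-c)\in\bigcup_nB_n$. Since $\psi$ is Lipschitz on $\{y\ge2c\}$,
$$0\le\dot q\le\tfrac12\big(\psi(y,y-c)-\psi(y,y-q)\big)\le\text{const}\cdot(q-c).$$
Gronwall's inequality gives $q(1)=c$, a contradiction.

Thus $\omega=y$, where $y(t)$ is the time spent using $u$ up to $t$. Conversely, this formula defines a trajectory for every measurable control.

*Step 4: The cost and the adjoint.* Let $V(x,t)=\operatorname{Re}\omega-\frac34y$ and $\varphi=V(\cdot,1)$. Every trajectory has cost $y(1)/4$, so $\eta_*\equiv u_*$ is the unique optimal control, up to null sets.

Conditions II and III force $\bar\pi=0$ and $\pi_0=1$. Since $V$ is constant along the flow of $f_{u_*}$, the solution of (6) is $\pi(t)=-d_xV(\xi_*(t),t)$. On $\xi_*$ we have $\psi=0$, and therefore
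$$\pi(t)\cdot(f_u-f_{u_*})(\xi_*(t),t)=-\Big(\frac12-\frac34\Big)=\frac14>0$$
for every $t$. ■

*Remark 6.3:* By Theorem 5.1, this $f_u$ has no needle point for $k\equiv1$ on $\xi_*$. So the strict inequality is also needed in Theorem 4.2(a). The construction uses a vertex of the unit ball. We do not know whether Theorem 5.1 remains true with $|\dot\xi_*|\le k_u$ when the norm is Euclidean. ■
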